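# Ranks Are Minimax Optimal for Private Many-Group Testing against $k$-Interval Alternatives

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to absolute constant factors, the sample size needed for an $\epsilon$-differentially private test of independence between a categorical variable with $g$ values and a real variable. Rows are i.i.d., and nothing is assumed about group probabilities, range, smoothness or ties. Under the alternative, the groups differ from the pooled distribution by more than $\tau$ on average, each on its own unknown union of $k$ intervals. Our bounds match simultaneously in $g$, $k$, $\tau\le 1/10$, $\epsilon\le1$ and the level $\alpha\le1/20$, for any target power between $4/5$ and $1-\alpha$. The optimal rate is attained by a new rank test whose private p-value is exactly uniform under every null distribution. The rate contains a factor $\ln(1/\tau)$ that matters only when privacy and many groups occur together. We also show that restricting to rank tests leaves the minimax sample size exactly unchanged.

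## 1 Introduction

Suppose a medical registry records a diagnosis and a biomarker for each patient, and an analyst asks whether the two are related. There may be thousands of diagnoses, most of them rare. One diagnosis may shift the biomarker, another may spread it out, and a third may create a second mode. Both columns are confidential, and the range of the biomarker is unknown. How many patients does a private test need?

Couch, Kazan, Shi, Bray and Groce [6] developed private rank tests for data of this form. In their experiments ranks outperformed parametric statistics, and absolute deviations outperformed squared ones. They also showed that unknown group sizes make valid p-values hard to obtain. They left the question of optimality open.

We answer that question in the minimax sense, for a standard nonparametric family of alternatives. Let a row have distribution $Q$ on $[g]\times\mathbb R$. Write $\pi_j$ for the probability of group $j$, $P_j$ for the distribution of the value in that group, and $F=\sum_j\pi_jP_j$. Let $\mathcal A_k$ be the family of unions of at most $k$ intervals. The *effect size* is
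$$D_k(Q)=\sum_{j=1}^g\pi_j\sup_{A\in\mathcal A_k}\big(P_j(A)-F(A)\big).$$
It vanishes exactly when group and value are independent.

Let $n^*$ be the least number of rows for which some $\epsilon$-differentially private test has level $\alpha$ under independence and power at least $1-\beta$ whenever $D_k(Q)>\tau$. Throughout, $\lesssim$, $\gtrsim$ and $\asymp$ hide only absolute constants.

### 1.1 Our contributions

**The optimal sample size.** Our main result is the following.

**Theorem 1.1.** *Let $g\ge2$, $k\ge1$, $0<\tau\le1/10$, $0<\epsilon\le1$, $0<\alpha\le1/20$ and $\alpha\le\beta\le1/5$. Put $\ell=\ln(1/\alpha)$. Then $n^*\asymp N_1+\dots+N_7$, where*
$$N_1=\frac{\sqrt{kg\ell}+\ell}{\tau^2},\qquad N_2=\frac{(kg^2\ell)^{1/3}}{\tau^{4/3}},\qquad N_3=\frac{(k^4g\ell)^{1/5}}{\tau^{6/5}},$$
$$N_4=\frac{\ell}{\epsilon\tau},\qquad N_5=\frac{(kg\ell^2/\epsilon^2)^{1/3}}{\tau^{4/3}},\qquad N_6=\frac{(k^2g\ell/\epsilon)^{1/3}}{\tau},\qquad N_7=\sqrt{\frac{kg\ell}{\epsilon}}\;\frac{\ln(1/\tau)}{\tau}.$$
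*Without the privacy requirement, $n^*\asymp N_1+N_2+N_3$.*

**A logarithmic cost of privacy.** The logarithm in $N_7$ is necessary. For example, with $k=1$, $\epsilon=g^{-1/2}$, $\tau=g^{-1/10}$ and $\alpha=1/20$, the theorem gives $n^*\asymp g^{17/20}\ln g$ for large $g$. This cost cannot be seen with a bounded number of groups, because $N_7\lesssim g^{1/6}\sqrt{N_5N_6}$.

**A test with exact p-values.** The upper bound is attained by a test built from ranks and absolute values, the two ingredients favored in [6]. It spends no privacy budget on estimating group sizes. Its p-value is exactly uniform under every null, including those with ties. If $k$ and $\tau$ are not specified in advance, it is enough to replace $\ell$ by $\ell+\ln\ln n$ in the upper bound.

**Ranks lose nothing.** For this problem, $n^*$ is exactly the same for private rank tests as for all private tests.

## 2 Background

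### 2.1 Hypothesis testing

A database consists of $n$ independent rows from $Q$. A test is described by its rejection probability $\varphi(\mathbf x)$. It has *level* $\alpha$ if $\mathbb E_Q\varphi\le\alpha$ whenever group and value are independent, and its *power* at $Q$ is $\mathbb E_Q\varphi$. The *pattern* of a database is its list of groups and ranks, with tied values sharing a rank. A *rank test* depends only on the pattern.

The effect size $D_k$ controls familiar quantities. For continuous $F$, the absolute-value Kruskal–Wallis statistic of [6], divided by $n$, converges to $4\sum_j\pi_j|\int F\,dP_j-\tfrac12|$. This is at most $4D_1$.

Next suppose that for each pair of groups, $\mathrm{TV}(P_i,P_j)$ is attained on a set $A$ with $A,A^c\in\mathcal A_k$. Writing $P_j(A)-P_i(A)=(P_j-F)(A)+(P_i-F)(A^c)$ and averaging over $i,j$ gives
$$D_k\le \mathrm{TV}(Q,\pi\times F)\le2D_k.$$
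For normal groups with arbitrary means and variances, $k=2$ suffices.

### 2.2 Differential privacy

Two databases are *neighbors* if they differ in one row, whose group and value may both change.

**Definition 2.1** ([11])**.** An algorithm is *$\epsilon$-differentially private* if the probability of any set of outputs changes by a factor of at most $e^\epsilon$ between neighbors.

For a test, this means that both $\varphi$ and $1-\varphi$ change by at most that factor. The *sensitivity* of a statistic is its largest change between neighbors. We write $\mathsf{Lap}(b)$ for the distribution with density $e^{-|t|/b}/(2b)$.

### 2.3 Related work

For two public samples and constant error probability, Diakonikolas, Kane and Nikishkin [10] proved that testing in $\mathcal A_k$ distance takes $\Theta(k^{4/5}/\tau^{6/5}+\sqrt k/\tau^2)$ observations. We borrow three ideas from that paper and its companion [9]: examining several scales, extracting a cubic signal from very short intervals, and reducing to ranks by Ramsey's theorem. Omer and Sheffet [15] gave a private two-sample test in this distance. Awan and Wang [3] developed private Kolmogorov–Smirnov-type tests, and Kim [12] found sharp private two-sample rates for smooth densities on a known cube. We know of no published determination of the many-group rate, with or without privacy.

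For two categorical variables, the public rates are due to Diakonikolas and Kane [8] and, at small error probabilities, to Diakonikolas et al. [7]. Splitting heavy categories comes from [8], and the four-count statistic in Section 4.1 comes from [7]. Zhang [18] and Kim [12] used that statistic for private testing. Aliakbarpour et al. [2] reduced sensitivity by averaging over the random splitting of categories.

Kim and Schrab [13] showed how to release the decision of a permutation test privately. Our calibration is a smoothed variant that releases the p-value itself. Our lower bounds use the coupling viewpoint of Acharya, Sun and Zhang [1].

## 3 Ranks Suffice

We first show that the Ramsey reduction of [10] preserves privacy and loses no power.

**Theorem 3.1.** *If an $\epsilon$-differentially private test on $n$ rows has level $\alpha$ and power at least $1-\beta$ whenever $D_k>\tau$, then some $\epsilon$-differentially private rank test on $n$ rows has the same guarantees. The statement also holds without privacy.*

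*Proof.* Let $\varphi$ be the test and $t$ a positive integer. An $n$-subset of $\mathbb N$ and a pattern determine a database: use the smallest elements of the subset as its distinct values. Color each subset by the vector of numbers $\lfloor t\varphi\rfloor$, indexed by patterns. Ramsey's theorem gives an infinite monochromatic set $H_t$. On databases with values in $H_t$, the test is within $1/t$ of a function of the pattern. There are finitely many patterns, so these functions have a subsequential limit $\varphi^*$.

An increasing injection moves any two neighbors into $H_t$. Hence $\varphi^*$ satisfies the privacy inequalities. Such an injection also moves any finitely supported $Q$ into $H_t$, preserving $D_k$ and the law of the pattern. Hence $\varphi^*$ has the required level and power for finitely supported $Q$.

For general $Q$, take successively finer finite partitions of $\mathbb R$ into intervals that eventually separate any two points. If $D_k(Q)>\tau$, choose them so that sets $A_1,\dots,A_g$ witnessing this are unions of parts. Replace each value by the index of its part. This preserves independence, or the inequality $D_k>\tau$, and it eventually preserves the pattern of each fixed database. Dominated convergence finishes the proof. ∎

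## 4 A New Test for Many Groups

Assume $n\ge32$, and put
$$m=n/32,\qquad K=kg,\qquad r=\min(g,m).$$

We first turn the database into colored *points*. Draw $N\sim\mathrm{Poisson}(8m)$, truncated at $\lfloor n/2\rfloor$. For $i\le N$, point $i$ takes the value of row $2i$ and a fair random color $c_i=\pm1$. It takes its group from row $2i$ if $c_i=1$, and from row $2i-1$ otherwise. Positive points thus have law $Q$, and negative points have law $\pi\times F$.

Order the points horizontally by value and vertically by group. Break ties in each order with independent uniform numbers.

### 4.1 The grid statistic

The first statistic compares the two colors on a random grid whose lines pass through data points. Its parameter $s\in(0,m]$ controls the number of columns.

> **Algorithm $\mathsf{Grid}_{\rm stat}$: Grid Statistic**
>
> **Input:** colored points, $s$.
>
> 1. Mark each point independently: *vertical cut* with probability $s/(8m)$, *horizontal cut* with probability $r/(8m)$, *type 1* or *type 2* with probability $1/4$ each, and *idle* otherwise.
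> 2. Draw the corresponding line through each cut, and a horizontal line between consecutive groups.
> 3. In each cell, let $a_t$ and $b_t$ count the positive and negative points of type $t$. Set
> $$Z=|a_1-b_1|+|a_2-b_2|-|a_1-a_2|-|b_1-b_2|.$$
>
> **Output:** $T_s$, the expectation over the marks of $\sum_{\rm cells}Z$.

For fixed marks, one cut can affect many cells. After averaging, this large effect is offset by the small probability of being a cut. The expectation can be computed in polynomial time by summing over all rectangles that could be cells.

### 4.2 The scan statistic

The second statistic detects short intervals in which a group is underrepresented. List the points by group and, within each group, in horizontal order. For $0<\gamma\le1$, define
$$R=\max_U\sum_{i\in U}(-c_i-\gamma),$$
where $U$ ranges over unions of at most $2K$ runs of consecutive points, including the empty union. Dynamic programming computes $R$.

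**Theorem 4.1.** *Fix $N$, the colors and the tie-breakers. Then $T_s$ has sensitivity at most $18$, and $R$ has sensitivity at most $4$.*

The proof is in Appendix A.1.

### 4.3 A differentially private algorithm

Let $C_1,C_2$ be the absolute constants fixed in the appendix. Set
$$\theta=\tau\sqrt{m/K},\qquad \gamma=\min(1,C_1\tau/\theta^4),\qquad s_i=2^i\min(k,m).$$
Let $I$ be the least $i\ge0$ such that $s_i\ge32k\gamma/\tau$ or $s_i>m/2$. Then $s_I\le m$. For $i\le I$ put $v_i=\min\{m,\,m^2/(s_ir)\}$, which is at least $1$.

The *components* of the test, and their thresholds, are as follows.

| Component $Y$ | Threshold $t_Y$ |
|---|---|
| $T_{s_i}$, $0\le i<I$ | $C_2(2^{i/8}\sqrt{v_i\ell}+\ell)$ |
| $T_{s_I}$ | $C_2(\sqrt{v_I\ell}+\ell)$ |
| $R$ | $m\tau/16+C_2(\sqrt{m\ell}+\ell)$ |

The combined statistic is $M=\max\{0,\max_Y(Y-2t_Y)\}$.

> **Algorithm $\widetilde{\mathsf{Grid}}_{\rm p}$: Complete Test**
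>
> **Input:** database, $\epsilon$, $k$, $\tau$, $\alpha$, and an integer $z\ge1$.
>
> 1. Form the colored points and let $M_0$ be their combined statistic.
> 2. For $b=1,\dots,z$, give the same points fresh fair colors and let $M_b$ be the combined statistic.
> 3. Define $G(t)=\frac1{z+1}\sum_{b=0}^z\Pr[\mathsf{Lap}(72/\epsilon)\ge t-M_b]$.
> 4. Draw $\xi\sim\mathsf{Lap}(72/\epsilon)$.
>
> **Output:** $p=G(M_0+\xi)$.

**Theorem 4.2.** *Algorithm $\widetilde{\mathsf{Grid}}_{\rm p}$ is $\epsilon$-differentially private. If group and value are independent, its output is exactly uniform on $(0,1)$.*

*Proof.* Fix all internal randomness except $\xi$. Between neighbors, each $M_b$ changes by at most $18$, and therefore so does $G^{-1}(u)$ for each $u$. If $f$ is the density of $\xi$, then the density of $p$ at $u$ is
$$\frac{f(G^{-1}(u)-M_0)}{\frac1{z+1}\sum_{b}f(G^{-1}(u)-M_b)}.$$
Numerator and denominator each change by a factor of at most $e^{36\epsilon/72}$. Averaging over the fixed randomness preserves this bound, which proves privacy.

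Under independence, the original colors are fair and independent of the points' groups and values. So $M_0,\dots,M_z$ are exchangeable. Given their multiset, $G$ is the continuous survival function of $M_0+\xi$, and hence $p$ is uniform. ∎

### 4.4 Power analysis

**Theorem 4.3.** *There is an absolute constant $C$ such that, in the parameter range of Theorem 1.1, if $n\ge C(N_1+\dots+N_7)$ and $D_k(Q)>\tau$, then $\Pr[p\le\alpha]\ge1-\alpha$.*

**Corollary 4.4.** *A version of the test that is not given $k$ or $\tau$ satisfies Theorem 4.2. It also satisfies Theorem 4.3 for all $k\ge1$ and $\tau\le1/10$ at once, with $\ell+\ln\ln n$ in place of $\ell$.*

Both are proved in Appendices A.2–A.5. We approximate the unknown intervals by successively finer random columns. Either one of the refinements carries a sizable part of the effect, or the effect survives in short intervals where groups are underrepresented. In the second case it is detected by the scan statistic or by the finest grid.

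**Comparison to previous work.** With two groups, no privacy and constant $\alpha$, the rate reduces to that of [10]. The terms $N_4$ and $N_5$, and $N_7$ without its logarithm, have the form of the privacy costs of uniformity testing on $kg$ known cells [1]. Not knowing where the intervals lie adds $N_3$, $N_6$ and the logarithm.

## 5 Lower Bounds

**Theorem 5.1.** *In the parameter range of Theorem 1.1, suppose a test on $n$ rows has level $\alpha$ and power at least $4/5$ whenever $D_k>\tau$. Then $n\gtrsim N_1+N_2+N_3$. If the test is $\epsilon$-differentially private, then also $n\gtrsim N_4+N_5+N_6+N_7$.*

The proof is in Appendix A.6. To see where the logarithm comes from, perturb a group's density by a randomly shifted function $u$. The effect size depends on $\|u\|_1$. When groups are small, a test learns about $u$ mainly through pairs of observations, whose law depends on the autocorrelation of $u$. For a smoothed Hilbert kernel, this autocorrelation has $L^1$ norm only about $\|u\|_1^2/\ln^2(1/\tau)$. Altering correspondingly few rows then hides the effect.

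*Proof of Theorem 1.1.* The private statement follows from Theorems 4.2, 4.3 and 5.1. For the public upper bound, take $\epsilon=1$. Then $N_4,N_5,N_7\lesssim N_1$, and
$$N_6\le (k^2g\ell)^{1/3}/\tau^{4/3}\le N_1^{4/9}N_3^{5/9}.\tag{1}$$
∎

## 6 Conclusion

Against $k$-interval alternatives, private rank tests are exactly minimax, and a test based on absolute deviations attains the optimal rate with exact p-values. This gives a theoretical basis for the design choices of Couch et al.

Our constants are large and we report no experiments, so we make no claim about small samples. The lower bounds concern the full class $\{D_k>\tau\}$, and narrower classes such as normal shifts may need fewer rows.

## Appendix A: Supplementary Proofs

We use the marking theorem, the Mecke formula and the Poincaré inequality for Poisson processes [14]. For a function $G$ of a finite point set $\eta$ and a point $\omega\in\eta$, write $\delta_\omega G=G(\eta)-G(\eta\setminus\omega)$.

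### A.1 Proof of Theorem 4.1

Call a point *active* if it has type 1 or 2. Call it *crowded* if it is active and shares its cell with another active point.

**Lemma A.1.** *Let $f$ be a function of the active points in a cell. Suppose $f$ vanishes when there is at most one such point, and changes by at most $2$ when one is added. Let $G$ be the mark-average of $\sum_{\rm cells}f$, with cut probabilities $p_v,p_h\in(0,1/8]$. Let $W$ be the mark-average of the number of crowded points, with cut probabilities $p_v/2,p_h/2$. Then*
$$|\delta_\omega G|\le9,\qquad \sum_{\omega\in\eta}|\delta_\omega G|\le34W.$$

*Proof.* In every cell, $|f|$ is at most twice the number of crowded points. Fix the marks and delete $\omega$.

- If $\omega$ is idle, nothing changes.
- If $\omega$ is active, the sum changes by at most $2$, and it changes only if $\omega$ is crowded.
- If $\omega$ is a cut, two columns or two horizontal strips merge. The sum changes by at most $4n_\omega$, where $n_\omega$ counts the points of the merged region that are crowded after the merge.

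Given that $\omega$ is a vertical cut, the $i$th point on either side of it is active and in the merged column with probability $\frac12(1-p_v)^{i-1}$. So $n_\omega$ has conditional mean at most $1/p_v$. For a horizontal cut the bound is $1/p_h$. Hence $|\delta_\omega G|\le\frac12\cdot2+4+4=9$.

For the second bound, make each cut idle independently with probability $1/2$. Crowded points remain crowded. A point is counted in at most four of the numbers $n_\omega$, and if it is counted at all, it is crowded in the thinned grid with probability at least $1/2$. The total is therefore at most $(2+4\cdot4\cdot2)W$. ∎

The lemma applies to $f=Z$, and also to the number of crowded points in a cell. Inserting or deleting one point changes $R$ by at most $1+\gamma\le2$. Changing a row moves at most one point, which is one deletion and one insertion. This proves Theorem 4.1. ∎

### A.2 Concentration

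Through Appendix A.5 we ignore the truncation of $N$, which occurs with probability at most $e^{-n/12}$.

**Coordinates.** Consider a point with group $j$, value $X$ and tie-breakers $U,V$. Place it at
$$\big(F((-\infty,X))+U\,F(\{X\}),\ \ \pi_1+\dots+\pi_{j-1}+V\pi_j\big)\in[0,1]^2.$$
Almost surely this preserves both orders, and each coordinate is uniform. Group $j$ occupies a horizontal band of height $\pi_j$; we discard groups with $\pi_j=0$. In that band, negative and positive points form independent Poisson processes of intensities $4m$ and $4m(1+u_j(x))$, where
$$u_j\ge-1,\qquad \int_0^1u_j=0,\qquad\sum_j\pi_ju_j=0.$$
Put $\nu_j(B)=\pi_j\int_Bu_j$. If $D_k(Q)>\tau$, there are sets $A_j\in\mathcal A_k$ in $[0,1]$ with
$$\sum_j\nu_j(A_j)>\tau.\tag{2}$$

The vertical cuts, the horizontal cuts and the four classes of active points are independent Poisson processes. The cuts have rates $s$ and $r$.

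A star denotes a statistic computed after fresh recoloring. The recolored points are again a Poisson process, and the two colors now have equal intensities.

**Lemma A.2.** *Let $\eta$ be a Poisson process of finite intensity, and suppose $|\delta_\omega G|\le1$ always. Put $V=\sum_{\omega\in\eta}(\delta_\omega G)^2$. Then $\mathbb Ee^{G-\mathbb EG}\le\mathbb Ee^{2V}$.*

*Proof.* We follow an argument of Bobkov and Götze [4]. Write $\mathrm{Ent}(Y)=\mathbb EY\ln Y-\mathbb EY\ln\mathbb EY$. Wu's modified logarithmic Sobolev inequality [17], rewritten with the Mecke formula, states that
$$\mathrm{Ent}(e^{tG})\le\mathbb E\Big[e^{tG}\sum_{\omega\in\eta}\big(e^{-t\delta_\omega G}-1+t\delta_\omega G\big)\Big].$$
For $0<t\le1$, the right side is at most $t^2\mathbb E[e^{tG}V]$. The variational formula for entropy gives
$$\mathbb E[e^{tG}\,2t^2V]\le\mathrm{Ent}(e^{tG})+\mathbb Ee^{tG}\,\ln\mathbb Ee^{2t^2V}.$$
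Combining these and applying Jensen's inequality,
$$t^2\frac{d}{dt}\Big(\frac1t\ln\mathbb Ee^{tG}\Big)=\frac{\mathrm{Ent}(e^{tG})}{\mathbb Ee^{tG}}\le\ln\mathbb Ee^{2t^2V}\le t^2\ln\mathbb Ee^{2V}.$$
Divide by $t^2$ and integrate over $(0,1]$. All expectations are finite because $|G-G(\emptyset)|$ and $V$ are at most $|\eta|$. ∎

Let $h(\mu)=\mu^2/(1+\mu)$. Given the cuts, let $\mu_c$ be the expected number of active points in cell $c$. Put $H_s=\mathbb E\sum_ch(\mu_c)$. Recoloring does not change $H_s$.

**Lemma A.3.** *For $t>0$, with probability at least $1-2e^{-t}$ we have $|T_s-\mathbb ET_s|\lesssim\sqrt{H_st}+t$. The same holds for $T_s^*$. It also holds for $R$ and $R^*$, with $m$ in place of $H_s$.*

*Proof.* Let $W_i$ be the mark-average of the number of crowded points when both cut probabilities are divided by $2^i$. Obtain this coarse grid by thinning the original cuts.

A cell of mean $\mu$ contains $\mu(1-e^{-\mu})\le2h(\mu)$ crowded points on average. If a coarse cell consists of $a$ fine cells, then $h(\sum\mu_c)\le a\sum h(\mu_c)$. Given the fine grid, the coarse cell containing a fixed fine cell has $\mathbb Ea\le(2^{i+1})^2$. Hence
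$$\mathbb EW_i\le8\cdot4^iH_s.$$

Take $|\lambda_0|\le1/5000$ and define $\lambda_{i+1}=612\lambda_i^2$, so that $\lambda_{i+1}\le|\lambda_i|/8$. Since $2\cdot9\cdot34=612$, Lemmas A.1 and A.2 give
$$\ln\mathbb Ee^{\lambda_0(T_s-\mathbb ET_s)}\le\ln\mathbb Ee^{\lambda_1W_1},$$
$$\ln\mathbb Ee^{\lambda_iW_i}\le\lambda_i\mathbb EW_i+\ln\mathbb Ee^{\lambda_{i+1}W_{i+1}}\qquad(i\ge1).$$
The last term tends to zero as $i\to\infty$, because $W_i\le N$. Summing,
$$\ln\mathbb Ee^{\lambda_0(T_s-\mathbb ET_s)}\le\sum_{i\ge1}\lambda_i\mathbb EW_i\lesssim\lambda_0^2H_s.$$
Chernoff's bound gives the claim, and the argument for $T_s^*$ is identical.

For $R$ and $R^*$ we have $\sum_\omega(\delta_\omega R)^2\le4N$. Lemma A.2 then bounds the centered log moment generating function by $8m(e^{8\lambda^2}-1)\lesssim m\lambda^2$ for $|\lambda|\le1/2$. ∎

### A.3 Expected values

**Lemma A.4.** *Let $a_1,a_2\sim\mathrm{Poisson}(\lambda)$ and $b_1,b_2\sim\mathrm{Poisson}(\lambda')$ be independent, and put $d=|\lambda-\lambda'|$. Then $\mathbb EZ=0$ if $d=0$, and in general*
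$$\mathbb EZ\gtrsim \frac{d^2}{1+\sqrt{\lambda'}+d}.$$

*Proof.* This estimate is known [7], and we use the Fourier method of [5]. For an integer $y$, we have $|y|=\frac1{2\pi}\int_{-\pi}^\pi\frac{1-\cos yt}{1-\cos t}dt$. Therefore
$$\mathbb EZ=\frac1{2\pi}\int_{-\pi}^\pi\frac{e^{-2\min(\lambda,\lambda')(1-\cos t)}\,\big|e^{d(e^{it}-1)}-1\big|^2}{1-\cos t}\,dt.$$
Use $|e^w-1|\ge|w|/2$ for $|w|\le1/2$. The integrand is then at least $e^{-1/4}d^2/2$ whenever $|t|\le1/(2(1+\sqrt{\lambda'}+d))$. ∎

In particular, $\mathbb ET_s^*=0$. Next put $\rho_j=1+g\pi_j$, so that $\sum_j\rho_j\le2g$. For an interval $B$, define
$$\Phi_j(B)=\frac{d^2}{\rho_j+\sqrt{\rho_jm\pi_j|B|}+d},\qquad\text{where } d=m|\nu_j(B)|.$$

**Lemma A.5.** *We have*
$$\mathbb ET_s\gtrsim\mathbb E\sum_j\sum_{\text{columns }B}\Phi_j(B),\qquad H_s\lesssim\min\Big(m,\frac{m^2}{sr}\Big)+\mathbb ET_s.$$

*Proof.* A cell of height $y$ in band $j$ and column $B$ has $\lambda'=my|B|$ and $|\lambda-\lambda'|=my|\int_Bu_j|$. Suppose band $j$ has $a$ strips. By Lemma A.4 and Cauchy–Schwarz, the cells of that band in column $B$ contribute at least a constant times
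$$\frac{d^2}{a+\sqrt{am\pi_j|B|}+d},\qquad d=m|\nu_j(B)|.$$
The number $a$ is independent of the columns, and $\mathbb Ea=1+r\pi_j\le\rho_j$. Jensen's inequality gives the first claim.

For the second, note that $\mu_c=2(\lambda+\lambda')\le6\max(\lambda',|\lambda-\lambda'|)$. Considering which of the two is larger, Lemma A.4 gives $h(\mu_c)\lesssim h(\lambda')+\mathbb EZ$.

Now $h(\lambda')\le\min(\lambda',\lambda'^2)$ and $\sum_c\lambda'=m$. The sum of squared column widths equals the mean width of the column containing a uniform point, so its expectation is at most $2/s$. For strips the bound is $2/r$. Thus $\mathbb E\sum_c\lambda'^2\le4m^2/(sr)$. ∎

**Lemma A.6.** *If the absolute constant $C_1$ is large enough, then $\mathbb ER^*\le m\tau/16$.*

*Proof.* If $\gamma=1$, then $R^*=0$. Otherwise $\gamma=C_1K^2/(m^2\tau^3)$.

Split each run into dyadic blocks of the list, using at most two blocks of each length $b=1,2,4,\dots$. Write $c(B)$ for the sum of the colors in block $B$. For any numbers $t_b\ge0$,
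$$R^*\le\sum_b\Big[4Kt_b+\sum_{|B|=b}\big(|c(B)|-\gamma b-t_b\big)_+\Big].$$
We have $\mathbb E(|c(B)|-t)_+\le\mathbb Ec(B)^4/t^3\le3b^2/t^3$, and there are at most $N/b$ blocks of length $b$. So length $b$ contributes at most $4Kt_b+24mb/(t_b+\gamma b)^3$ in expectation.

Take $t_b=(mb/K)^{1/4}$ for $b\le(m/K)^{1/3}\gamma^{-4/3}$, and $t_b=0$ otherwise. The two resulting geometric series give
$$\mathbb ER^*\lesssim(K^2m/\gamma)^{1/3}=m\tau/C_1^{1/3}.$$
∎

### A.4 Some component detects the effect

**Lemma A.7.** *Fix $C_1$ and $C_2$. If $C$ is large enough, then under the hypotheses of Theorem 4.3 some component satisfies $\mathbb EY\ge4t_Y+1200\,\ell/\epsilon$.*

*Proof.* Put $S=m^2\tau^2/K$ and $L=\ln(1/\tau)$. Write $a\gg b$ if $a/b$ exceeds any prescribed absolute constant once $C$ is large. The assumption on $n$ gives
$$S/L^2\gg\ell/\epsilon,\tag{3}$$
$$S\gg m\sqrt{\ell/(s_0r)},\tag{4}$$
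$$m\tau\min(1,\theta)\gg\sqrt{m\ell}+\ell/\epsilon,\tag{5}$$
$$m^3\tau^3/(k^2g)\gg\sqrt{m\ell/r}+\ell/\epsilon.\tag{6}$$
Here (3) uses $N_7$; (5) uses $N_1,N_4,N_5$; and (6) uses $N_3,N_6$. For (4), the cases $(s_0,r)=(k,g),(k,m),(m,g),(m,m)$ follow respectively from $N_1$, from $N_2$, from the second inequality in (1), and from (3).

If $I\ge1$, then $s_0=k$ and $2^I<64\gamma/\tau$. In all cases, therefore,
$$I\lesssim L,\qquad 2^{-I/4}\gtrsim\min(1,\theta).\tag{7}$$

**Decomposing the effect.** Take nested Poisson sets $\Pi_0\subset\dots\subset\Pi_I$ in $[0,1]$, of rates $s_0,\dots,s_I$, independent of the data. With $A_j$ as in (2), let $A_j^i$ be the union of the $\Pi_i$-columns that meet $A_j$. Then
$$\nu_j(A_j)=\nu_j(A_j^0)-\sum_{i=1}^I\nu_j(A_j^{i-1}\setminus A_j^i)-\nu_j(A_j^I\setminus A_j).$$
Let $\mathcal C_{0j}$ be the set of $\Pi_0$-columns in $A_j^0$. For $i\ge1$, let $\mathcal C_{ij}$ be the set of $\Pi_i$-columns in $A_j^{i-1}\setminus A_j^i$.

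For $i\ge1$, each member of $\mathcal C_{ij}$ lies in a $\Pi_{i-1}$-column containing one of the at most $2k$ endpoints of $A_j$. The $\Pi_{i-1}$-column containing a fixed point has mean length at most $2/s_{i-1}$, and it splits on average into at most three $\Pi_i$-columns. Thus
$$\mathbb E|\mathcal C_{ij}|\le6k,\qquad\mathbb E\sum_{B\in\mathcal C_{ij}}|B|\le8\cdot2^{-i}.\tag{8}$$
These bounds also hold for $i=0$, since $s_0\le k$.

Similarly, the *remainder* $A_j^I\setminus A_j$ consists of at most $2k$ intervals $J$, with expected total length at most $4k/s_I$. Define
$$\Delta_i=\mathbb E\sum_j\sum_{B\in\mathcal C_{ij}}|\nu_j(B)|,\qquad\Delta=\mathbb E\sum_j\sum_J(-\nu_j(J))_+.$$
By (2), $\sum_i\Delta_i+\Delta>\tau$.

Put $w_i=c(2^{-i/8}+1/L)$. By (7), an absolute constant $c>0$ makes $\sum_{i\le I}w_i\le1/2$. So either $\Delta_i\ge\tau w_i$ for some $i$, or $\Delta\ge\tau/2$. By the definition of $I$, one of the following three cases holds.

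**Case 1: $\Delta_i\ge\tau w_i$.** Keep only the columns in $\mathcal C_{ij}$ in Lemma A.5. Apply Cauchy–Schwarz jointly over the sums and the expectation, and use (8):
$$\mathbb ET_{s_i}\gtrsim\frac{(m\Delta_i)^2}{K+\sqrt{Km2^{-i}}+m\Delta_i}\gtrsim\min\big\{Sw_i^2,\ \ m\tau\theta\,2^{i/2}w_i^2,\ \ m\tau w_i\big\}.$$
Since $\sqrt{v_i}\le2^{-i/2}m/\sqrt{s_0r}$, inequalities (3) and (4) give
$$Sw_i^2\gtrsim S2^{-i/4}+S/L^2\gg2^{i/4}\sqrt{v_i\ell}+\ell/\epsilon.$$
By (7), the other two entries of the minimum are $\gtrsim2^{i/8}m\tau\min(1,\theta)$. By (5) and $v_i\le m$, this is $\gg2^{i/8}\sqrt{v_i\ell}+\ell/\epsilon$. So $Y=T_{s_i}$ works.

**Case 2: $\Delta\ge\tau/2$ and $s_I\ge32k\gamma/\tau$.** For each remainder interval with $\nu_j(J)<0$, take the run of group-$j$ points in $J$. There are at most $2K$ such runs. A run has expected color sum $4m\nu_j(J)$ and expected size at most $8m\pi_j|J|$. Hence
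$$\mathbb ER\ge4m\Delta-8m\gamma\cdot4k/s_I\ge m\tau.$$
By (5), $Y=R$ works.

**Case 3: $\Delta\ge\tau/2$ and $m/2<s_I\le m$.** Cut the remainder intervals into pieces of length at most $1/m$. Each group has at most $10k$ pieces on average. For a piece $J$ of group $j$, put $b_J=(-\int_Ju_j)_+\le1/m$. Then $\mathbb E\sum_{j,J}\pi_jb_J\ge\tau/2$.

Fix the pieces and draw fresh vertical cuts of rate $s_I$. Consider a piece with $b_J>0$. By the Mecke formula, the columns starting at a cut in $J$ contribute
$$s_I\int_J\mathbb E\,\Phi_j([x,x^+])\,dx\tag{9}$$
to the bound in Lemma A.5. Here $x^+$ is the next cut after $x$, or $1$ if there is none.

With probability at least $e^{-1}(1-e^{-1/2})$, there is no cut in $J$ and the common value $y$ of $x^+$ lies within $1/m$ of $J$. On this event put $G(x)=\int_x^yu_j$. This function increases by $b_J$ from one end of $J$ to the other, and $G'=-u_j\le1$. By change of variables,
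$$\big|\{x\in J:|G(x)|\ge b_J/4\}\big|\ge\int_J\mathbf 1\{|G|\ge b_J/4\}\,G'\ge b_J/2.$$
For these $x$ we have $\Phi_j([x,y])\gtrsim(m\pi_jb_J)^2/\rho_j$, because $\Phi_j$ increases with $d$, $y-x\le2/m$, and $m\pi_jb_J\le1$. So (9) is $\gtrsim m^3\pi_j^2b_J^3/\rho_j$.

Now sum over the pieces and average over their choice. Hölder's inequality gives
$$\frac\tau2\le\Big(\mathbb E\sum_{j,J}\frac{\pi_j^2b_J^3}{\rho_j}\Big)^{1/3}\Big(\mathbb E\sum_{j,J}\sqrt{\pi_j\rho_j}\Big)^{2/3},$$
and the last expectation is at most $10k\sqrt{2g}$. Thus $\mathbb ET_{s_I}\gtrsim m^3\tau^3/(k^2g)$. Since $v_I\le2m/r$, inequality (6) shows that $Y=T_{s_I}$ works. ∎

### A.5 Proof of Theorem 4.3 and Corollary 4.4

Apply Lemma A.3 with $t=4\ell+i$ to $T_{s_i}$ for $i<I$, and with $t=4\ell$ to the other two components. By Lemma A.5, the deviation bound for $T_{s_i}$ and $T_{s_i}^*$ is at most
$$\tfrac14\mathbb ET_{s_i}+O(\sqrt{v_it}+t).$$
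Recall that $v_i\ge1$, $\mathbb ET_s^*=0$ and $\mathbb ER^*\le m\tau/16$. So for a large absolute constant $C_2$, with probability at least $1-15\alpha^4$, every component satisfies
$$Y\ge\tfrac34\mathbb EY-t_Y,\qquad Y^*\le\tfrac14\mathbb EY+t_Y.\tag{10}$$
This step does not use the assumption on $n$.

Let $\Gamma=\max_Y(\frac14\mathbb EY-t_Y)$. Lemma A.7 gives $\Gamma\ge300\ell/\epsilon$. On the event (10), we have $M\ge3\Gamma$ and $M^*\le\Gamma$. Hence, if $\xi'$ is an independent copy of $\xi$, then for each $b\ge1$,
$$\Pr[M_b+\xi'\ge M_0+\xi]\le15\alpha^4+e^{-\Gamma\epsilon/72}\le16\alpha^4.$$

We run the algorithm with $z\ge2/\alpha$, and Theorem 4.3 and Corollary 4.4 refer to this choice. The term $b=0$ then contributes at most $\alpha/2$ to $p$. Markov's inequality gives $\Pr[p>\alpha]\le32\alpha^3$. Adding $e^{-n/12}$ for the truncation of $N$ leaves the total below $\alpha$. This proves Theorem 4.3.

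For Corollary 4.4, replace $\ell$ by $\ell+\ln\ln n$. Take the maximum defining $M$ over the components of all pairs of powers of two with $1\le k\le2n^2$ and $1/(2n)\le\tau\le1/10$. Taking a maximum does not increase sensitivity, so Theorem 4.2 still holds.

There are $O(\ln^2n)$ pairs, and (10) fails for each with probability at most $15\alpha^4/\ln^4n$. Any $(k,\tau)$ meeting the sample size condition can be rounded to one of these pairs, with $k$ rounded up and $\tau$ rounded down. This changes each $N_i$ by at most a constant factor, so the argument above applies. ∎

### A.6 Proof of Theorem 5.1

By Theorem 3.1 we may assume that the test $\varphi$ is a rank test. The uniform law on the diagonal of a $2\times2$ table has $D_1=1/2$, and its density relative to a null is at most $2$. So $4/5\le2^n\alpha$, which gives $n\ge\ell$.

In this subsection put $m=100n$, $g'=\lfloor g/2\rfloor$, $K_0=kg'$ and $L=\ln(1/\tau)$.

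For two laws on finite sets of rows, or on words, let $\mathsf W$ be the supremum of $|\mathbb E_1f-\mathbb E_0f|$ over bounded functions $f$ that change by at most $1$ under one insertion or deletion. We use two properties.

- $\mathsf W$ is subadditive over independent blocks. To see this, replace the blocks one at a time.
- Suppose the size $N$ of a block has the same law in both cases. Let $\mathrm{TV}_N$ be the distance between the conditional laws given $N$. Maximal coupling gives
$$\mathsf W\le2\,\mathbb E[N\cdot\mathrm{TV}_N].\tag{11}$$

**Lemma A.8.** *Let $\mathbb P_0,\mathbb P_1$ be mixtures of Poisson processes of rows, each producing fewer than $n$ rows with probability at most $\alpha$. Suppose the normalized intensity is always a null under $\mathbb P_0$, and has $D_k>\tau$ with probability at least $0.9$ under $\mathbb P_1$. Then $\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\ge\ell/4$. If $\varphi$ is private, then also $\mathsf W\ge\ell/(4\epsilon)$. When there are no ties, both bounds hold for the laws of the word of group labels read in increasing order of value.*

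*Proof.* Let $\bar\varphi(\eta)$ be the average of $\varphi$ over a uniformly random ordered selection of $n$ rows of $\eta$. If there are too few rows, first pad to $n$ with rows of group 1 and value $+\infty$. The hypotheses give
$$\mathbb E_0\bar\varphi\le2\alpha,\qquad\mathbb E_1\bar\varphi\ge0.8(0.9-\alpha)\ge2/3.$$

Put $f=\ln(\bar\varphi+\alpha)$. Concavity gives $f\ge-(1-\bar\varphi)\ell$. Therefore
$$\mathbb E_1f-\mathbb E_0f\ \ge\ \mathbb E_1f-\ln\mathbb E_0e^f\ \ge\ \tfrac23\ell-\ln3\ \ge\ \ell/4.$$
The middle expression is at most $\mathrm{KL}(\mathbb P_1\|\mathbb P_0)$, by the variational formula.

The selections before and after one insertion can be coupled to differ in at most one row. So for a private test, an insertion changes $f$ by at most $\epsilon$, which gives the bound on $\mathsf W$. Without ties, $f$ depends only on the word. ∎

In the first two constructions below, the number of rows is $\mathrm{Poisson}(m)$. It is less than $n$ with probability at most $e^{n-0.6m}\le\alpha$. Both use the groups $(a,\pm)$ for $a\in[g']$.

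#### The terms $N_1$, $N_4$ and $N_5$

This construction is standard [1, 16]. Use $2k$ values, indexed by $(b,\pm)$ for $b\in[k]$, and put $\mu=m/K_0$. Under $\mathbb P_1$, give group $(a,s)$ and value $(b,s')$ the intensity
$$\tfrac\mu4(1+4\tau ss'\sigma_{ab}),$$
where the $\sigma_{ab}$ are independent fair signs. Then $D_k=2\tau$. Under $\mathbb P_0$, every intensity is $\mu/4$.

The $K_0$ blocks $(a,b)$ are independent. Each has $1+\chi^2=\cosh y$, where $y=16\tau^2\mu$. Thus $\mathrm{KL}\le K_0\min(y,y^2)$, and Lemma A.8 gives $m\gtrsim N_1$.

Direct coupling bounds $\mathsf W$ for one block by $4\tau\mu=\sqrt{\mu y}$. The Poincaré inequality gives $\mathrm{Var}_0f\le\mu$ for the functions defining $\mathsf W$. So Cauchy–Schwarz gives the second bound $\sqrt{\mu(\cosh y-1)}$. Using the second bound for $y\le1$ and the first otherwise,
$$\mathsf W\lesssim K_0\sqrt\mu\,\min(\sqrt y,y)\asymp\min\big(m\tau,\ m^{3/2}\tau^2/\sqrt{K_0}\big).$$
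For a private test, this yields $m\gtrsim N_4+N_5$.

#### The term $N_7$

Write $(u\star u)(t)=\int_0^1u(y)u(y+t)\,dy$.

**Lemma A.9.** *For $0<\zeta<1$ there is a $1$-periodic function $u$ of mean zero, nonnegative on $(0,\frac12)$ and nonpositive on $(\frac12,1)$, such that*
$$|u|\le1,\qquad\|u\|_1=\zeta,\qquad\|u\star u\|_1\lesssim\zeta^2/\ln^2(1/\zeta).$$

*Proof.* For $\zeta>1/10$, take $u=\pm\zeta$ on the two halves. Otherwise put $\varrho=1-2\zeta$ and use the conjugate Poisson kernel
$$q(t)=2\sum_{i\ge1}\varrho^i\sin(2\pi it)=\frac{2\varrho\sin2\pi t}{1-2\varrho\cos2\pi t+\varrho^2}.$$
The series gives $|q|\le1/\zeta$. Integrating the closed form gives $\|q\|_1=\frac2\pi\ln\frac{1-\zeta}\zeta\ge1$. Moreover,
$$(q\star q)(t)=2\sum_{i\ge1}\varrho^{2i}\cos(2\pi it).$$
This is a Poisson kernel minus $1$, so $\|q\star q\|_1\le2$. Take $u=\zeta q/\|q\|_1$. ∎

Suppose first that $m/K_0\ge\tau^{-1/2}/100$. The bound $m\gtrsim N_5$ says that $\ell/\epsilon\lesssim m^{3/2}\tau^2/\sqrt{K_0}$. Hence
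$$N_7^2\lesssim\sqrt{K_0}\,m^{3/2}L^2\lesssim m^2\tau^{1/4}L^2\lesssim m^2,$$
and we are done.

Otherwise put
$$\mu=\min(1,m/K_0),\qquad\zeta=\frac{8\tau m}{K_0\mu}\le\max(8\tau,\ 0.08\sqrt\tau).$$
Then $\zeta<1$, $\ln(1/\zeta)\gtrsim L$ and $\zeta L^2\lesssim1$. Take $u$ from Lemma A.9.

For $b\in[k]$ and $t\in[0,1)$, give group $(a,s)$ and value $b+t$ the intensity
$$\tfrac\mu2\big(1+s\,u(t-y_{ab})\big),$$
where the shifts $y_{ab}$ are independent and uniform. Place the remaining intensity $m-K_0\mu$ at the value $0$, split equally among the $2g'$ groups. This defines $\mathbb P_1$. For $\mathbb P_0$, replace $u$ by zero.

The perturbation changes neither marginal. In each block, each of its two groups has excess intensity $\mu\zeta/4$ on at most two intervals. Choosing the better interval gives $D_k\ge K_0\mu\zeta/(4m)=2\tau$.

Given $N$ rows in a block, their likelihood ratio is $\mathbb E_y\prod_{i\le N}(1+s_iu(t_i-y))$. Expand the product. Terms of degree one vanish. Terms of degree two have $L^1$ norm $\|u\star u\|_1$, and terms of degree $i$ have norm at most $\zeta^i$. So
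$$2\,\mathrm{TV}_N\le\binom N2\|u\star u\|_1+\sum_{i\ge3}\binom Ni\zeta^i.$$
Since $\mathbb E\big[N\binom Ni\big]=(i+\mu)\mu^i/i!$ and $\mu\le1$, inequality (11) gives
$$\mathsf W\lesssim K_0\Big(\frac{\mu^2\zeta^2}{L^2}+\mu^3\zeta^3\Big)\lesssim\frac{m^2\tau^2}{K_0L^2}.$$
Lemma A.8 now yields $m\gtrsim N_7$ for a private test.

#### The terms $N_2$, $N_3$ and $N_6$

As in [8, 10], we hide informative bins among heavier uninformative ones. Take integers $\kappa\ge80$ and $A\ge1$, and assume for now that
$$\mu:=16\tau m/\kappa\le1.$$

There are $\kappa+m$ bins. Each is independently *light* with probability $\kappa/(\kappa+m)$, and *heavy* otherwise. Light bins receive $\mathrm{Poisson}(\mu)$ rows and heavy bins receive $\mathrm{Poisson}(1)$ rows.

Under $\mathbb P_0$, each row has a uniform position $t\in[0,1)$ and an independent uniform symbol $(a,s)\in[A]\times\{\pm1\}$. The law $\mathbb P_1$ differs only in light bins. In light bin $b$ it sets
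$$s=\sigma_{ab}\,\mathrm{sign}(t-\tfrac12),$$
with independent fair signs $\sigma_{ab}$. Within every bin, position and symbol are each still uniform.

By Chebyshev's inequality, with probability at least $0.9$ there are between $\kappa/2$ and $2\kappa$ light bins and at most $2m$ heavy bins. The light bins then carry a fraction at least $8\tau/(2+8\tau)>2\tau$ of the intensity. Counting heavy bins alone, the probability of fewer than $n$ rows is at most $e^n\mathbb Ee^{-|\eta|}\le e^{n-0.4m}\le\alpha$.

We turn this into a database in two ways.

**(i) Bins as intervals.** Take $\kappa=\lfloor k/2\rfloor$ and $A=g'$. A row in bin $b$ has value $b+t$, and its group is its symbol. Each group occupies one half of each light bin. On the event above there are at most $k$ light bins, so $D_k$ is at least half the light fraction, and hence exceeds $\tau$. For each bin we reveal the word of symbols in order of position. These words determine the full word in Lemma A.8.

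**(ii) Bins as pairs of groups.** Take $\kappa=\lfloor g/4\rfloor$ and $A=k$, and assume $m\le g/4$. A row in bin $b$ has group $(b,\mathrm{sign}(t-\frac12))$, which uses at most $g$ groups. Its value is its symbol, coded as one of $2k$ reals. Each light group is uniform on $k$ of these values, so $D_k$ is again half the light fraction. For each bin we reveal all its rows.

In both versions $\mathbb P_0$ consists of nulls. In a light bin with $N$ rows, the likelihood ratio of the revealed data lies in $[0,2^N]$. It equals $1$ unless two rows share an index $a$, an event of probability at most $N^2/A$ under both laws.

In version (i), the ratio equals $1$ for $N=2$ even when the indices agree. Indeed, it is then
$$1+s_1s_2\,\mathbb E\big[\mathrm{sign}(t_{(1)}-\tfrac12)\,\mathrm{sign}(t_{(2)}-\tfrac12)\big]=1,$$
because sorting the two positions does not affect the product. So the laws agree for $N<d$, where $d=3$ in version (i) and $d=2$ in version (ii).

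A bin has $N$ rows with probability at least $\frac m{\kappa+m}\cdot\frac{1}{e\,N!}$. It is light and has $N$ rows with probability at most $\frac\kappa{\kappa+m}\cdot\frac{\mu^N}{N!}$. Summing the $\chi^2$ divergences of the independent bins gives
$$\mathrm{KL}\le\frac{e\kappa^2}{mA}\sum_{N\ge d}\frac{\mu^{2N}4^NN^2}{N!}\lesssim\frac{\kappa^2\mu^{2d}}{mA}.$$
In version (i) this is $\asymp m^5\tau^6/(k^4g)$, so $m\gtrsim N_3$. In version (ii) it is $\asymp m^3\tau^4/(g^2k)$, so $m\gtrsim N_2$.

Applying (11) to the words in version (i) gives
$$\mathsf W\le2\kappa\sum_{N\ge3}\frac{\mu^N}{N!}\cdot\frac{N^3}A\lesssim\frac{m^3\tau^3}{k^2g}.$$
So $m\gtrsim N_6$ for a private test.

It remains to treat the cases where the assumptions of a version fail. In version (i), if $\kappa<80$ or $\mu>1$, then $k\lesssim\tau m$; for $\kappa<80$ this uses $m\gtrsim N_1$. The bounds already proved then give
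$$N_3^5\le\frac{k^3}{\tau^2}N_1^2\lesssim m^5,\qquad\text{and, for a private test,}\qquad N_6^3\le\frac k\tau N_7^2\lesssim m^3.$$
In version (ii), if $\kappa<80$, $\mu>1$ or $m>g/4$, then $g\lesssim m$. Hence $N_2^3\le gN_1^2\lesssim m^3$.

The bounds for $N_1,N_2,N_3$ did not use privacy. Since $m=100n$, Theorem 5.1 follows. ∎
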